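# Time to polarization under Bayesian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian individuals observe the same exchangeable signals, with finitely many states and signal values. Acemoglu, Chernozhukov, and Yildiz (2016) showed that vanishing uncertainty about the signal distributions can leave them in disagreement after infinitely many signals. We determine how many signals are needed. We perturb each individual's beliefs about the signal distributions by moving probability $\varepsilon$ arbitrarily and the rest by at most $\lambda$. Near every model, and for small $\varepsilon$, some such perturbation makes each individual nearly sure that beliefs will be almost completely and permanently opposed after $O(\lambda^{-2}\log(1/\varepsilon))$ signals. Near every model with known signal distributions in which each individual expects both to learn the state, we find the worst-case law of the time at which agreement breaks down, as $\varepsilon,\lambda\to0$. It is Gaussian if all signals are possible, and is otherwise the minimum of a Gaussian time and an exponential time. We also find the first-order law for common benchmarks whose densities have disjoint interior supports.

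**Keywords.** Bayesian learning, polarization, merging of opinions, robustness.

**JEL classification.** C11, C72, D83.

## 1. Introduction

### 1.1 *Motivation*

People who see enough of the same evidence are supposed to end up agreeing. Acemoglu, Chernozhukov, and Yildiz (2016), henceforth ACY, showed how delicate this conclusion is. Call a model *standard* if each individual is certain of the signal distribution in each state. Their main theorem (Theorem 2) finds, arbitrarily close to any standard model, a model in which the limiting beliefs are substantially different. Their Theorem 5 points the other way. If the standard model has asymptotic agreement, then agreement survives over any sufficiently late window of fixed length, once the perturbation is small enough.

Neither theorem says when agreement ends. Yet the relevance of the fragility result depends on whether this takes thirty observations or a million. In this paper, we compute the worst-case answer and show that the disagreement that follows can be as large as possible.

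### 1.2 *Formulation*

We measure a perturbation by two numbers. Probability $\varepsilon$, the individual's *doubt*, may be moved to arbitrary signal distributions. The remaining probability, the *core*, may be moved a distance $\lambda$. Write $\ell=\log(1/\varepsilon)$.

Our first result strengthens ACY's main theorem in size, timing, and scope. Near every benchmark, standard or not, there is a model with the following property. With probability $1-O(\varepsilon)$ under either individual's beliefs, at all dates beyond a constant times $\ell/\lambda^2$, that individual is nearly sure of the true state and the other has nearly ruled it out.

Our second and central result gives the worst-case timing near every standard benchmark in which each individual expects both to learn the state. Conditional on the state, and after an initial learning period, the largest probability that agreement has broken down by date $n$ is

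$$
1-e^{-z\lambda n}\,\Phi\!\left(\frac{\ell-nD}{\sqrt{v\ell}}\right)+o(1)\qquad(\varepsilon,\lambda\to0).
$$

Here $\Phi$ is the standard normal distribution function, and $D$, $v$, and $z$ are explicit. The constant $z$ vanishes when every signal is possible. The formula bounds the probability of even a small, temporary disagreement under every perturbation. A single family of perturbations attains it at all dates, with disagreement that is nearly complete and permanent.

Our third result treats common benchmarks with densities that have disjoint interior supports. At a given signal frequency, agreement then lasts, to first order, four times as long as it does near a common standard benchmark.

### 1.3 *Interpretation*

Standard models that are equally fragile in the limit differ greatly in finite samples. Take $\varepsilon=\lambda=1/m$ and a standard benchmark in which each individual expects both to learn. If the individuals share a signal distribution with full support, agreement is safe for a time of order $m^2\log m$. If they share one that excludes some signal, the order is $m$. If their distributions differ, it is $\log m$.

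These are worst-case statements, evaluated under the individuals' own beliefs. Particular perturbations can preserve agreement for longer, or forever, as ACY's Theorem 4 shows.

### 1.4 *A brief literature review*

The classical agreement results are due to Savage (1954) and Blackwell and Dubins (1962). Our closest predecessor is ACY. We use their model, their trading example, and their device of giving the individuals nearby but disjoint cores. In their construction, an individual whose core is rejected returns to the prior. We place the doubt so that a rejected core becomes evidence against the true state.

In statistics, Berger and Berliner (1986) study contaminated priors. Owhadi, Scovel, and Sullivan (2015) and Owhadi and Scovel (2016) show that very small changes of prior can produce very large changes of posterior. Andrews, Barnhard, and Carlson (2026) show that concentration on pseudo-true parameters is fragile to contamination when the data distribution is observed exactly. Frick, Iijima, and Ishii (2020) and Jackson, Malladi, and McAdams (2026) find related fragilities in social learning. To our knowledge, the worst-case timing of disagreement in ACY's model has not been determined before.

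Our tools come from hypothesis testing. The change of measure and the Gaussian approximation are those of second-order testing theory (Strassen 1962; Polyanskiy, Poor, and Verdú 2010). The transfer of rare events between two laws also underlies Kleijn's (2016) remote contiguity.

Section 2 sets out the model and Section 3 gives an example. Section 4 states the results, Section 5 applies them to trade, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model

The state $\theta$ lies in a set $\Theta$ with $K\ge2$ elements. Public signals $s_1,s_2,\ldots$ lie in a set $\Sigma$ with $L\ge2$ elements. Both sets are finite. We give the simplex $\Delta(\Sigma)$ the supremum norm, and write $\rho_n$ for the empirical frequency of the first $n$ signals.

Individual $i\in\{1,2\}$ has prior $\pi^i$, and $\pi_*=\min_{i,\theta}\pi^i_\theta>0$. Throughout, $j$ is the other individual and $h$ is either one. Given $\theta$, individual $i$ believes that a vector $x\in\Delta(\Sigma)$ is drawn from $F^i_\theta$ and that signals are then i.i.d. with distribution $x$. A *model* is a profile $F=(F^i_\theta)$. It is *regular* if every $F^i_\theta$ has a continuous, strictly positive density, which is ACY's Assumption 1.

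Let $P_x$ be the i.i.d. law. For a finite measure $G$ on $\Delta(\Sigma)$, put

$$
P_G=\int P_x\,dG(x),\qquad \Lambda_n(x)=\prod_{t\le n}x_{s_t},\qquad \Lambda_n(G)=\int\Lambda_n(x)\,dG(x).
$$

Thus $\Pr^i(\cdot\mid\theta)=P_{F^i_\theta}$, and the posterior $\phi^i_{\theta,n}$ is proportional to $\pi^i_\theta\Lambda_n(F^i_\theta)$. When densities $f^i_\theta$ exist, the asymptotic posterior $\phi^i_{\theta,\infty}(\rho)$ at long-run frequency $\rho$ is proportional to $\pi^i_\theta f^i_\theta(\rho)$.

**Definition 1.** Fix a *benchmark* model $\bar F$. The neighborhood $\mathcal N(\varepsilon,\lambda)$ consists of the models $F$ such that, for each $(i,\theta)$, some coupling of $X\sim F^i_\theta$ and $\bar X\sim\bar F^i_\theta$ satisfies
$$\Pr(\|X-\bar X\|>\lambda)\le\varepsilon.$$
We also require each $F^i_\theta$ to give the interior of the simplex positive probability, so that posteriors are always defined.

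We take $0<\varepsilon\le\frac12$ and $0<\lambda\le1$. The case $\varepsilon=\lambda$ is a Prokhorov ball. Hence any sequence of models with well-defined posteriors in this sense that converges weakly to $\bar F$ lies in such neighborhoods with $\varepsilon,\lambda\to0$.

Fix a tolerance $\eta\in(0,\frac12)$ and a date $b$ that ends the initial learning period.

**Definition 2.** *Breakdown by date $n$* in state $\theta$ is the event
$$
E^\theta_n=\{\phi^h_{\theta,k}<1-\eta\text{ for some }h\text{ and some }k\in[b,n]\}.
$$
*Polarization from date $n$*, with $i$ correct, is the event
$$
\Pi^{i,\theta}_n=\{\phi^i_{\theta,k}\ge1-\eta\text{ and }\phi^j_{\theta,k}\le\eta\text{ for all }k\ge n\}.
$$

Outside $E^\theta_n$, the posteriors are within $\eta$ of each other throughout $[b,n]$. On $\Pi^{i,\theta}_n$, they are at least $1-2\eta$ apart from date $n$ on. For $n\ge b$, we have $\Pi^{i,\theta}_n\subseteq E^\theta_n$.

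Finally, let $\mathrm{KL}$ denote Kullback–Leibler divergence. For interior $x$, define

$$
\kappa(x)=\max\Big\{\sum_\sigma \frac{u_\sigma^2}{x_\sigma}:\ \|u\|\le1,\ \sum_\sigma u_\sigma=0\Big\}.
$$

The maximum is attained at a vertex of the constraint set. It therefore equals $\sum_\sigma1/x_\sigma$ for even $L$, and this sum less its smallest term for odd $L$.

## 3. A binary example

This section is illustrative; its conclusions follow from Theorem 2 below. Let the states be $A$ and $B$, and let signals be binary. In the benchmark, individual $i$ is sure that each signal matches the state with probability $\hat p^i>\frac12$.

Suppose first that $\hat p^1=\hat p^2=\hat p<1$. Move individual 1's core to $\hat p+\lambda$ and individual 2's to $\hat p-\lambda$. Let both assign probability of order $\varepsilon$ to the possibility that each state produces the frequencies associated with the other.

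Individual 1 expects that, in state $A$, individual 2 will quickly learn the state. But individual 2's odds on $B$ contain a term of order $\varepsilon e^{S_n}$, where $S_n$ is the log-likelihood ratio of $\hat p+\lambda$ against $\hat p-\lambda$. This random walk has drift close to $2\lambda^2/(\hat p(1-\hat p))$. When it passes $\ell$, individual 2 switches to $B$.

If $\hat p^1\ne\hat p^2$, the drift does not vanish with $\lambda$, and the switch comes much sooner. If $\hat p=1$, one individual can regard mismatches as nearly impossible while the other expects one every $1/\lambda$ periods. A single signal then causes the switch.

| Benchmark | Worst-case time, according to individual 1 | Value at $\varepsilon=\lambda=10^{-3}$ |
|---|---|---|
| $\hat p^1=0.9,\ \hat p^2=0.6$ | $\ell/\mathrm{KL}(0.9\Vert0.6)$ | $31$ |
| $\hat p^1=\hat p^2=1$ | exponential with mean $1/\lambda$ | $1{,}000$ |
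| $\hat p^1=\hat p^2=0.75$ | $3\ell/(32\lambda^2)$ | $650{,}000$ |

The entries are leading-order values.

## 4. The time to polarization—Main results

### 4.1 *Polarization near every model*

**Theorem 1** (Polarization in finite time). *Fix any benchmark.*

*(i) There is a regular model in $\mathcal N(\varepsilon,\lambda)$ such that, for both $i$, all $\theta$ and $\eta$, and all $n\ge1296K^2\ell/\lambda^2$,*
$$
\Pr\nolimits^i(\Pi^{i,\theta}_n\mid\theta)\ge1-\frac{32K^2L}{\eta\pi_*}\,\varepsilon .
$$

*(ii) There is a model in $\mathcal N(\varepsilon,\lambda)$ with positive, piecewise constant densities that satisfies the same bound and also*
$$
\|\phi^1_\infty(\rho)-\phi^2_\infty(\rho)\|\ge1-8K\varepsilon/\pi_*\qquad\text{for every }\rho\in\Delta(\Sigma).
$$

ACY's Theorem 2 follows by taking a standard benchmark and letting $\varepsilon,\lambda\to0$. The gap between beliefs now tends to 1. Part (ii) also removes their hypothesis $\pi^1\ne\pi^2$ from the conclusion about all frequencies. In the model of part (i), the individuals have identical doubts, and only their cores differ.

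### 4.2 *The worst-case law near a standard model*

Now let $\bar F^i_\theta$ be the point mass at $p^i_\theta$.

**Assumption 1** (Compatibility). *For all $i,h\in\{1,2\}$ and $\theta'\neq\theta$,*
$$
\mathrm{KL}(p^i_\theta\Vert p^h_\theta)<\mathrm{KL}(p^i_\theta\Vert p^h_{\theta'}).
$$

This is the condition under which, in the benchmark, each individual expects both to learn the state. It holds, for instance, if $p^1=p^2$ and different states have different signal distributions. It forces the left side to be finite, so $p^1_\theta$ and $p^2_\theta$ have a common support $\Sigma_\theta$.

Let $B^i_\theta=\{x\in\Delta(\Sigma):\|x-p^i_\theta\|\le\lambda\}$. Define

$$
z_\theta=\min\{|\Sigma_\theta|,\,L-|\Sigma_\theta|\},
$$

$$
D^i_\theta=\max\{\mathrm{KL}(x\Vert y):x\in B^i_\theta,\ y\in B^j_\theta,\ x(\Sigma_\theta)=y(\Sigma_\theta)=1\}.
$$

The latter is finite for small $\lambda$. Write $V(x,y)$ for the variance of $\log(x_\sigma/y_\sigma)$ when $\sigma\sim x$, and set

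$$
v^i_\theta=\begin{cases}2&\text{if }p^1_\theta=p^2_\theta,\\ V(p^i_\theta,p^j_\theta)/\mathrm{KL}(p^i_\theta\Vert p^j_\theta)&\text{otherwise.}\end{cases}
$$

This number is positive. Finally, let

$$
W^i_\theta(n)=1-e^{-z_\theta\lambda n}\,\Phi\!\left(\frac{\ell-nD^i_\theta}{\sqrt{v^i_\theta\,\ell}}\right).
$$

From here on, limits are taken along arbitrary sequences with $\varepsilon\to0$, $\lambda\to0$, and $b\to\infty$. The benchmark, the priors, and $\eta$ stay fixed. A *family* is a choice of one model in each $\mathcal N(\varepsilon,\lambda)$.

**Theorem 2** (Worst-case law of breakdown). *Let the benchmark be standard and satisfy Assumption 1.*

*(i) For all $i$ and $\theta$, uniformly over models in $\mathcal N(\varepsilon,\lambda)$ and dates $n\ge b$,*
$$
\Pr\nolimits^i(E^\theta_n\mid\theta)\le W^i_\theta(n)+o(1).
$$

*(ii) For each $i$, there is a family of regular models such that, for all $\theta$ and uniformly over $n\ge b$,*
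$$
\Pr\nolimits^i(\Pi^{i,\theta}_n\mid\theta)\ge W^i_\theta(n)-o(1).
$$

*(iii) If every $p^i_\theta$ is interior and $\lambda^2\ell\to0$, one family satisfies (ii) for both individuals.*

Since polarization implies breakdown, the bounds match. In the worst case, complete and permanent polarization arrives as early as any disagreement can. Neither the priors nor the tolerance enters the formula.

**Corollary 1** (Three time scales). *Under the hypotheses of Theorem 2:*

*(a) If $p^1_\theta=p^2_\theta=p$ is interior, put $n^*=\ell/(2\kappa(p)\lambda^2)$.*

*(b) If $p^1_\theta\ne p^2_\theta$ are interior, put $n^*=\ell/\mathrm{KL}(p^i_\theta\Vert p^j_\theta)$.*

*In either case, $W^i_\theta(n)\to0$ if $\limsup n/n^*<1$, and $W^i_\theta(n)\to1$ if $\liminf n/n^*>1$.*

*(c) If $p^1_\theta=p^2_\theta$ is on the boundary, then $W^i_\theta(n)=1-e^{-z_\theta\lambda n}+o(1)$ uniformly in $n$.*

Part (i) of the theorem thus replaces the fixed window in ACY's Theorem 5, for compatible benchmarks, by the longest window valid for all perturbations. The corollary also shows that the order $\ell/\lambda^2$ in Theorem 1 cannot be improved.

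### 4.3 *Diffuse benchmarks*

ACY's Appendix A shows that agreement holds when the individuals are unsure of the signal distribution but share supports that identify the state. Theorem 1 makes these models fragile too. We next find the sharp constant when they have densities.

**Theorem 3** (Diffuse benchmarks). *Suppose that $\bar F^1_\theta=\bar F^2_\theta=\bar F_\theta$. Suppose also that the $\bar F_\theta$ have densities, and that their supports are pairwise disjoint and contained in the interior of the simplex. Let $n\ge b$ satisfy $n\lambda^2/\ell\to t\in(0,\infty)$, and put*
$$
w_\theta(t)=\bar F_\theta\{x:t\kappa(x)>2\}.
$$
*Then every family satisfies $\limsup\Pr^i(E^\theta_n\mid\theta)\le w_\theta(t)$. Some family of regular models satisfies $\Pr^i(\Pi^{i,\theta}_n\mid\theta)\to w_\theta(t)$ for both $i$ and all $\theta$.*

At frequency $x$, the horizon is $2\ell/(\kappa(x)\lambda^2)$, four times that in Corollary 1(a). Two perturbations of a point mass can be pulled $2\lambda$ apart. Two perturbations of a density must interlace, which halves their separation.

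## 5. A model of asset trading

Consider ACY's trading game with finitely many signals. An asset pays 1 in state $A$ and 0 in state $B$. Player 2 owns it, and player 1 is the optimist: $\pi^1_A>\pi^2_A$. Player 1 may make a take-it-or-leave-it offer at date 0 and, failing agreement, another after $n$ public signals. Both players are risk neutral.

Player 2's expected continuation value at date 0 is $\pi^2_A$. Buying immediately therefore gives player 1 the payoff $\pi^1_A-\pi^2_A$. Waiting gives

$$
U_n=\mathbb E^1\big[(\phi^1_{A,n}-\phi^2_{A,n})^+\big].
$$

**Corollary 2.** *Let the benchmark be standard and satisfy Assumption 1, and let $n\to\infty$ as $\varepsilon,\lambda\to0$. If $\limsup W^1_A(n)<1-\pi^2_A/\pi^1_A$, then eventually trade is immediate under every model in $\mathcal N(\varepsilon,\lambda)$. If $\liminf W^1_A(n)>1-\pi^2_A/\pi^1_A$, then under some family of regular models there is eventually no trade at date 0.*

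Thus, for large samples, the standard prediction of immediate trade is robust up to a definite quantile of the law in Theorem 2.

## 6. Concluding remarks

Agreement can be destroyed in finite time near every model with finitely many states and signals. Near compatible standard models, the worst-case time has an explicit law. The law depends on whether the individuals share a signal distribution and whether that distribution excludes a signal. We have not determined it for benchmarks that mix atoms and densities, or for perturbations subject to shape restrictions such as monotone likelihood ratios.

## Appendix: Proofs

### A.1 *Preliminaries*

We use four standard inequalities.

- *Maximal inequality.* A nonnegative supermartingale satisfies $\Pr(\sup_{k\ge n}M_k>1)\le\mathbb E\min\{1,M_n\}$.
- *Hoeffding.* $P_x(\|\rho_n-x\|\ge r)\le2Le^{-2nr^2}$.
- *Berry–Esseen.* If centered i.i.d. summands are bounded by $\beta$ standard deviations, the distribution function of their standardized sum is uniformly within $O(\beta/\sqrt n)$ of $\Phi$.
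- *Bernstein.* If centered i.i.d. summands are bounded by $\beta$ and have variance at most $w$, their average has absolute value at least $r$ with probability at most $2\exp(-nr^2/(2w+\beta r))$.

If $G$ is a probability measure, $\Lambda_n(G')/\Lambda_n(G)$ is a nonnegative $P_G$-supermartingale with mean at most the mass of $G'$. For probability measures $G,G'$ and $a>0$, define

$$
J_n(G,G';a)=\sum_{\Sigma^n}\min\{\Lambda_n(G),a\Lambda_n(G')\}
=\mathbb E_G\min\Big\{1,\frac{a\Lambda_n(G')}{\Lambda_n(G)}\Big\}.
$$

The first expression shows that $J_n$ is weakly continuous in $(G,G')$. The second shows, by Jensen's inequality, that it is nonincreasing in $n$. For any event $\mathcal T$ determined by the first $n$ signals,

$$
J_n(G,G';a)\le P_G(\mathcal T^c)+aP_{G'}(\mathcal T).\tag{1}
$$

If the supports of $G$ and $G'$ are at distance at least $r$, take $\mathcal T=\{\operatorname{dist}(\rho_n,\operatorname{supp}G)<r/2\}$. Hoeffding's inequality gives

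$$
J_n(G,G';a)\le2L(1+a)e^{-nr^2/2}.\tag{2}
$$

Finally, suppose that $x$ and $y$ have a common support, are bounded away from zero on it, and satisfy $\|x-y\|=O(\lambda)$. Put $q=\sum_\sigma(x_\sigma-y_\sigma)^2/x_\sigma$, summing over that support. Taylor expansion gives, uniformly,

$$
\mathrm{KL}(x\Vert y)=(\tfrac12+O(\lambda))\,q,\qquad V(x,y)=(1+O(\lambda))\,q.\tag{3}
$$

### A.2 *The polarizing construction*

Given probability measures $G^h_\theta$, let $H_\theta$ be the average of the $2K-2$ measures $G^h_{\theta'}$ with $\theta'\ne\theta$. Let $U$ be uniform on the simplex. For $0<\gamma^h_\theta\le\varepsilon^2$, define

$$
F^h_\theta=(1-\varepsilon)G^h_\theta+(\varepsilon-\gamma^h_\theta)H_\theta+\gamma^h_\theta U.\tag{4}
$$

Unless stated otherwise, $\gamma^h_\theta=\varepsilon^2$. The model is regular if the $G^h_\theta$ have continuous densities. It lies in $\mathcal N(\varepsilon,\lambda)$ if each $G^h_\theta$ is obtained by moving the mass of $\bar F^h_\theta$ at most $\lambda$.

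**Lemma 1.** *Let $C=4K/(\eta\pi_*)$. Under (4),*
$$
1-\Pr\nolimits^i(\Pi^{i,\theta}_n\mid\theta)\le3C\varepsilon+J_n(G^i_\theta,G^j_\theta;C/\varepsilon)+\sum_h\sum_{\theta'\ne\theta}J_n(G^i_\theta,G^h_{\theta'};C).
$$

*Proof.* For $\theta'\ne\theta$, we have $F^j_{\theta'}\ge(\varepsilon/4K)G^i_\theta$. Hence

$$
\phi^j_{\theta,k}\le\frac{4K}{\pi_*}\cdot\frac{\varepsilon^{-1}\Lambda_k(G^j_\theta)+\Lambda_k(H_\theta)+\varepsilon\Lambda_k(U)}{\Lambda_k(G^i_\theta)}.
$$

Also $F^i_\theta\ge\frac12G^i_\theta$, so

$$
1-\phi^i_{\theta,k}\le\frac2{\pi_*}\cdot\frac{\sum_{\theta'\ne\theta}\Lambda_k(G^i_{\theta'})+\varepsilon\Lambda_k(R)}{\Lambda_k(G^i_\theta)}.
$$

Here $R$ is the $\pi^i$-weighted sum of $i$'s doubt distributions in the other states, and has mass at most 1. Both quantities are thus at most $\eta M_k$, where

$$
M_k=C\,\frac{\varepsilon^{-1}\Lambda_k(G^j_\theta)+\sum_h\sum_{\theta'\ne\theta}\Lambda_k(G^h_{\theta'})+\varepsilon\Lambda_k(R+U)}{\Lambda_k(G^i_\theta)}.
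$$

This is a nonnegative $P_{G^i_\theta}$-supermartingale, and $\Pi^{i,\theta}_n$ holds whenever $\sup_{k\ge n}M_k\le1$. Apply the maximal inequality and the subadditivity of $\min\{1,\cdot\}$. The term involving $R+U$ contributes at most $2C\varepsilon$. Passing from $P_{G^i_\theta}$ to $P_{F^i_\theta}$ costs at most $\varepsilon\le C\varepsilon$. ∎

### A.3 *Proof of Theorem 1*

*Part (i).* Let $M=\lceil8K/\lambda\rceil\le9K/\lambda$, and fix a signal $\sigma_0$. Assign to each pair $(h,\theta)$ its own residue modulo $2K$. Let $Y^h_\theta$ be the set of $x\in\Delta(\Sigma)$ for which $Mx_{\sigma_0}$ is an integer with that residue.

Distinct sets $Y^h_\theta$ are at least $1/M$ apart. Every point of the simplex is within $2K/M\le\lambda/4$ of each of them: adjust the coordinate $\sigma_0$, and spread the opposite change proportionally over the others (equally, if they all vanish).

Partition the simplex into finitely many sets of diameter at most $\lambda/4$. Move the $\bar F^h_\theta$-mass of each set to one point of $Y^h_\theta$, a distance of at most $\lambda/2$. Replace each resulting atom by a continuous density supported within $1/(4M)$ of it. This defines $G^h_\theta$. No mass has moved more than $\lambda$, and the $2K$ supports are at least $1/(2M)$ apart.

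Use the model (4). If $n\ge1296K^2\ell/\lambda^2$, then $n\ge16M^2\ell$. By (2), each of the $2K-1$ terms $J_n$ in Lemma 1 is at most
$$2L(1+C/\varepsilon)\varepsilon^2\le4LC\varepsilon.$$
The total bound is at most $8KLC\varepsilon$, as claimed.

*Part (ii).* Instead spread each atom uniformly over a small ball intersected with the simplex. Take the balls small enough that each density $g^h_\theta$, where positive, is at least the density of $U$. Pick states $\theta_1\ne\theta_2$. Set $\gamma^h_\theta=\varepsilon^2$ if $\theta=\theta_h$, and $\gamma^h_\theta=\varepsilon^3$ otherwise. The proof of part (i) still applies.

Suppose that $g=g^i_\theta(\rho)>0$. Then all other core densities vanish at $\rho$. For $\theta'\ne\theta$, at this point,

$$
f^i_\theta\ge g/2,\qquad f^i_{\theta'}\le2\varepsilon g,\qquad f^j_\theta\le\varepsilon^2g,\qquad f^j_{\theta'}\ge\varepsilon g/(4K).
$$

So $\phi^i_{\theta,\infty}(\rho)\ge1-4\varepsilon/\pi_*$ and $\phi^j_{\theta,\infty}(\rho)\le4K\varepsilon/\pi_*$.

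If instead all core densities vanish at $\rho$, the choice of $\gamma$ gives $\phi^1_{\theta_1,\infty}(\rho)\ge1-\varepsilon/\pi_*$ and $\phi^2_{\theta_1,\infty}(\rho)\le\varepsilon/\pi_*$. In both cases, the gap is at least $1-8K\varepsilon/\pi_*$. ∎

### A.4 *The passage time of the likelihood ratio*

Assume the hypotheses of Theorem 2. Fix $i$ and $\theta$, and drop them from $W,D,v,z$. Let $N_n$ be the event that the first $n$ signals lie in $\Sigma_\theta$. Define

$$
S_n(x,y)=\begin{cases}\log(\Lambda_n(x)/\Lambda_n(y))&\text{on }N_n,\\+\infty&\text{otherwise.}\end{cases}
$$

**Lemma 2.** *For each fixed $c\in\mathbb R$, uniformly over $n\ge1$, $x\in B^i_\theta$, and $y\in B^j_\theta$,*
$$
P_x(S_n(x,y)>\ell+c)\le W(n)+o(1).
$$
*There is a pair $x^*\in B^i_\theta$, $y^*\in B^j_\theta$, independent of $n$ and $c$, at which equality holds up to a uniform $o(1)$. It satisfies $x^*\ne y^*$ and $y^*(\Sigma_\theta)=1$.*

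*Proof. Step 1.* Let $x,y$ be supported on $\Sigma_\theta$ and within $O(\lambda)$ of $p^i_\theta,p^j_\theta$. Write $d=\mathrm{KL}(x\Vert y)$. We claim that, uniformly over such pairs, all $n$, and bounded $c$,

$$
P_x(S_n>\ell+c)=\Phi\!\left(\frac{nd-\ell}{\sqrt{v\ell}}\right)+o(1).\tag{5}
$$

If $x=y$, both sides are $o(1)$. Otherwise, $V(x,y)/d\to v$ uniformly, and the centered increments of $S_n$ are $O(\sqrt{V(x,y)})$. These facts follow from (3) when $p^1_\theta=p^2_\theta$, and from continuity otherwise.

If $nd<\ell/2$ or $nd>2\ell$, Chebyshev's inequality shows that the left side of (5) tends to 0 or 1, respectively. So does the right side.

In the remaining range, $n\to\infty$ because $d$ is bounded. The Berry–Esseen inequality gives

$$
P_x(S_n>\ell+c)=\Phi\!\left(\frac{nd-\ell-c}{\sqrt{nV(x,y)}}\right)+o(1).
$$

If $|nd-\ell|\le\ell^{2/3}$, then $nV(x,y)/(v\ell)\to1$, and (5) follows. Otherwise, this argument of $\Phi$ and the one in (5) diverge with the same sign. This proves the claim.

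*Step 2.* If $\Sigma_\theta=\Sigma$, then $z=0$. The lemma follows from (5), with $(x^*,y^*)$ a pair attaining $D>0$.

*Step 3.* Suppose that $Z=\Sigma\setminus\Sigma_\theta$ is nonempty, so $z\ge1$. Every $x\in B^i_\theta$ has $x(Z)\le z\lambda$: each coordinate in $Z$ gains at most $\lambda$, and each coordinate in $\Sigma_\theta$ loses at most $\lambda$. For small $\lambda$, equality holds at

$$
x^*=p^i_\theta+z\lambda\left(\frac{\mathbf 1_Z}{|Z|}-\frac{\mathbf 1_{\Sigma_\theta}}{|\Sigma_\theta|}\right).
$$

Take $y^*=p^j_\theta$.

Fix $\Gamma>0$, and first let $n\le\Gamma/\lambda$. Write $\tilde x,\tilde y$ for $x,y$ conditioned on $\Sigma_\theta$. Given $N_n$, the first $n$ signals are i.i.d. with distribution $\tilde x$, and

$$
S_n(x,y)=S_n(\tilde x,\tilde y)+n\log\frac{x(\Sigma_\theta)}{y(\Sigma_\theta)}=S_n(\tilde x,\tilde y)+O(1).
$$

Both $\mathrm{KL}(\tilde x\Vert\tilde y)$ and $D$ are within $O(\lambda)$ of $\mathrm{KL}(p^i_\theta\Vert p^j_\theta)$. Their difference multiplied by $n$ is therefore bounded. By (5),

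$$
P_x(S_n\le\ell+c)=x(\Sigma_\theta)^n\,\Phi\!\left(\frac{\ell-nD}{\sqrt{v\ell}}\right)+o(1).
$$

Moreover, $x(\Sigma_\theta)^n\ge(1-z\lambda)^n=e^{-z\lambda n}+o(1)$, with equality at $x^*$. This proves both assertions for $n\le\Gamma/\lambda$.

For $n>\Gamma/\lambda$, both $W(n)$ and $P_{x^*}(S_n=\infty)$ are at least $1-e^{-\Gamma}$. Both assertions then hold with error at most $e^{-\Gamma}$. Let $\Gamma\to\infty$. ∎

### A.5 *Two ways to lose the true state*

The next decomposition is used for both upper bounds. Take any $F\in\mathcal N(\varepsilon,\lambda)$. Let $G^h_\theta$ be the law of $X$ in Definition 1, conditional on $\|X-\bar X\|\le\lambda$. Then
$$F^h_\theta=(1-\varepsilon)G^h_\theta+\varepsilon H^h_\theta$$
for some probability measure $H^h_\theta$. Fix $\theta$, put $c_0=\eta\pi_*/4$, and define

$$
\mathcal A^h_k=\Big\{\sum_{\theta'\ne\theta}\pi^h_{\theta'}\Lambda_k(G^h_{\theta'})>c_0\Lambda_k(G^h_\theta)\Big\},
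$$

$$
\mathcal C^h_n=\Big\{\varepsilon\sum_{\theta'\ne\theta}\pi^h_{\theta'}\Lambda_k(H^h_{\theta'})>c_0\Lambda_k(G^h_\theta)\text{ for some }k\le n\Big\}.
$$

For $k\le n$, outside these two events we have $1-\phi^h_{\theta,k}\le4c_0/\pi_*=\eta$. Together with the maximal inequality, this gives

$$
E^\theta_n\subseteq\bigcup_h\Big(\mathcal C^h_n\cup\bigcup_{b\le k\le n}\mathcal A^h_k\Big),\qquad P_{G^h_\theta}(\mathcal C^h_n)\le\varepsilon/c_0.\tag{6}
$$

Since $\Pr^i(E^\theta_n\mid\theta)\le\varepsilon+P_{G^i_\theta}(E^\theta_n)$, it suffices to bound these events under $P_{G^i_\theta}$. The event $\mathcal C^i_n$ is negligible by (6).

### A.6 *Proof of Theorem 2*

*Part (i).* Here $G^h_\theta$ is supported on $B^h_\theta$. We first dispose of the events $\mathcal A^h_k\cap N_k$.

For $\theta'\ne\theta$ and $\rho$ supported on $\Sigma_\theta$, consider

$$
(\rho,y,y')\longmapsto\sum_{\sigma\in\Sigma_\theta}\rho_\sigma\log(y'_\sigma/y_\sigma).
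$$

This is continuous near $(p^i_\theta,p^h_\theta,p^h_{\theta'})$, as a function into $[-\infty,\infty)$. By Assumption 1, it is negative at that point. Hence there are constants $r,g>0$ such that, for $\lambda\le r/2$, on $N_k\cap\{\|\rho_k-p^i_\theta\|\le r\}$,

$$
\Lambda_k(y')\le e^{-gk}\Lambda_k(y)\qquad\text{for all }y\in B^h_\theta,\ y'\in B^h_{\theta'}.
$$

Once $e^{-gb}\le c_0$, the event $\mathcal A^h_k\cap N_k$ with $k\ge b$ therefore requires $\|\rho_k-p^i_\theta\|>r$. By Hoeffding's inequality, the union of all these events has $P_{G^i_\theta}$-probability at most
$$\sum_{k\ge b}2Le^{-kr^2/2}=o(1).$$

By (6), it remains to bound $\mathcal C^j_n\cup N_n^c$. Fix $c>0$. On $\{S_n(x,y)\le\ell-c\}$, the event $N_n$ holds and $\Lambda_n(x)\le e^{\ell-c}\Lambda_n(y)$. Thus, for all $x\in B^i_\theta$ and $y\in B^j_\theta$,

$$
P_x(\mathcal C^j_n\cup N_n^c)\le P_x(S_n(x,y)>\ell-c)+e^{\ell-c}P_y(\mathcal C^j_n).\tag{7}
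$$

Integrate over independent $x\sim G^i_\theta$ and $y\sim G^j_\theta$. Lemma 2 and (6) bound the result by
$$W^i_\theta(n)+o(1)+e^{-c}/c_0,$$
uniformly in the model and in $n$. Since $c$ is arbitrary, part (i) follows.

*Part (ii).* Fix $i$. For each $\theta$, take the pair $(x^*,y^*)$ from Lemma 2. Because $y^*(\Sigma_\theta)=1$, the statistic $S_n$ is the ordinary log-likelihood ratio, $P_{x^*}$-almost surely. For any fixed $c$,

$$
\begin{aligned}
J_n(\delta_{x^*},\delta_{y^*};C/\varepsilon)&=\mathbb E_{x^*}\min\{1,Ce^{\ell-S_n}\}\\
&\le1-W^i_\theta(n)+Ce^{-c}+o(1).
\end{aligned}
$$

Letting $c\to\infty$ gives the bound $1-W^i_\theta(n)+o(1)$, uniformly in $n$.

We now smooth the atoms, holding $\varepsilon$ and $\lambda$ fixed. By (2), there is $\bar n$ with $J_{\bar n}(\delta_{x^*},\delta_{y^*};C/\varepsilon)\le\varepsilon$. Choose $G^i_\theta$ and $G^j_\theta$ with continuous densities supported in $B^i_\theta$ and $B^j_\theta$. Take them weakly close enough to the atoms that $J_n$ changes by at most $\varepsilon$ for every $n\le\bar n$. Since $J_n$ is nonincreasing, for all $n$,

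$$
J_n(G^i_\theta,G^j_\theta;C/\varepsilon)\le J_n(\delta_{x^*},\delta_{y^*};C/\varepsilon)+2\varepsilon.
$$

Use these cores in (4). Assumption 1 implies $p^i_\theta\ne p^h_{\theta'}$ for $\theta'\ne\theta$. By (2), the other terms $J_n$ in Lemma 1 vanish uniformly over $n\ge b$. That lemma gives the result.

*Part (iii).* Let $u$ attain $\kappa(p^1_\theta)$. Put $x^1=p^1_\theta+\lambda u$ and $x^2=p^2_\theta-\lambda u$.

If $p^1_\theta=p^2_\theta$, then (3) shows that both $D^i_\theta$ and $\mathrm{KL}(x^i\Vert x^j)$ equal
$$2\kappa(p^1_\theta)\lambda^2(1+O(\lambda)).\tag{8}$$
Otherwise, both equal $\mathrm{KL}(p^i_\theta\Vert p^j_\theta)+O(\lambda)$. In either case, $\mathrm{KL}(x^i\Vert x^j)=D^i_\theta(1+O(\lambda))$ for both $i$.

For $nD^i_\theta\le2\ell$, this discrepancy changes the argument of $\Phi$ in (5) by $O(\lambda\sqrt\ell)=o(1)$. For larger $n$, both arguments tend to $+\infty$. So $(x^i,x^j)$ attains equality in Lemma 2 for both $i$. Repeat part (ii), smoothing for both orders of the pair at once. ∎

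**Proof of Corollary 1.** In (a) and (b), $z_\theta=0$, and the estimates just obtained give $D^i_\theta n^*/\ell\to1$. In (c), $D^i_\theta=O(\lambda^2)$ by (3). The Gaussian factor therefore tends to 1 uniformly over $n\le\Gamma/\lambda$. For larger $n$, the exponential factor is at most $e^{-\Gamma}$. Let $\Gamma\to\infty$. ∎

### A.7 *Proof of Theorem 3*

Fix $\theta$ and $\delta>0$. The function $\kappa$ is a maximum of finitely many nonconstant analytic functions on the interior of the simplex. It is therefore continuous there, and its level sets are Lebesgue null.

*Upper bound.* Use the notation of Section A.5. We first construct a measure $\nu$ on pairs $(x,y)$, of mass $1-o(1)$, such that:

- its first marginal is at most $G^i_\theta$;
- its second marginal is at most $\Gamma G^j_\theta$, for a constant $\Gamma=\Gamma(\delta)$;
- $\|x-y\|\le(1+\delta)\lambda$ holds $\nu$-almost everywhere.

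Tile the affine hull of the simplex by translates of a cell of fixed shape, scaled to diameter $\delta\lambda$. For a cell $Q$, let $Q^+$ be its closed $\lambda$-neighborhood. The volume ratio of $Q^+$ to $Q$ does not depend on $\lambda$; let $\Gamma$ be twice this ratio. Call $Q$ *good* if
$$0<\bar F_\theta(Q^+)\le\Gamma\bar F_\theta(Q).$$

At a Lebesgue point $\bar x$ where the density is positive, all cells with $\bar x\in Q^+$ are good for small $\lambda$. Indeed, $Q$ and $Q^+$ each occupy a fixed fraction of a ball of radius $O(\lambda)$ about $\bar x$, so the average density over each tends to the density at $\bar x$. Hence the union of the sets $Q^+$ over bad cells has $\bar F_\theta$-measure $o(1)$.

Draw $(X,\bar X)$ from $i$'s coupling. Retain the draw if $\|X-\bar X\|\le\lambda$ and $X$ lies in a good cell $Q$. This has probability $1-o(1)$. Then draw $X'$ from $\bar F_\theta(\cdot\mid Q)$. Each good cell is reached with probability at most $\bar F_\theta(Q^+)$, so the retained law of $X'$ is at most $\Gamma\bar F_\theta$.

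Next, draw $Y$ from $j$'s coupling, conditional on its benchmark coordinate being $X'$. Retain it if $\|Y-X'\|\le\lambda$. This discards probability at most $\Gamma\varepsilon$. The retained law $\nu$ of $(X,Y)$ has the three properties.

Cores belonging to different states are a fixed distance apart. By (2), there are constants $C',g>0$ such that

$$
P_{G^h_\theta}(\mathcal A^h_k)\le\sum_{\theta'\ne\theta}J_k(G^h_\theta,G^h_{\theta'};1/c_0)\le C'e^{-gk}.
$$

This disposes of the events $\mathcal A^i_k$ with $k\ge b$. For $\mathcal A^j_k$, note that $\sum_\sigma x_\sigma^2/y_\sigma=1+O(\lambda^2)$ on the support of $\nu$. Two applications of the Cauchy–Schwarz inequality give

$$
\int P_x(\mathcal A^j_k)\,d\nu\le e^{O(\lambda^2)k}\int P_y(\mathcal A^j_k)^{1/2}\,d\nu\le e^{O(\lambda^2)k}(\Gamma C'e^{-gk})^{1/2}.
$$

The sum over $k\ge b$ is $o(1)$.

For $\mathcal C^j_n$, apply the change of measure (7) with $c=\sqrt\ell$ and the ordinary log-likelihood ratio $S_n$. By (6),

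$$
\int P_x(\mathcal C^j_n)\,d\nu\le\int P_x\big(S_n(x,y)>\ell-\sqrt\ell\big)\,d\nu+\Gamma e^{-\sqrt\ell}/c_0.
$$

By (3), $S_n(x,y)$ has variance $O(\ell)$ and mean at most $(\frac12+o(1))\,t\kappa(x)(1+\delta)^2\ell$. Chebyshev's inequality shows that the integrand on the right vanishes uniformly where $t\kappa(x)(1+\delta)^2<2-\delta$. Since $G^i_\theta$ converges weakly to $\bar F_\theta$,

$$
\limsup\Pr\nolimits^i(E^\theta_n\mid\theta)\le\bar F_\theta\{x:t\kappa(x)(1+\delta)^2\ge2-\delta\}.
$$

Letting $\delta\to0$ gives $w_\theta(t)$.

*Lower bound.* Choose a compact subset of $\operatorname{supp}\bar F_\theta\cap\{t\kappa>2\}$ of measure at least $w_\theta(t)-\delta/2$. Choose $\alpha\in(0,\frac13)$ such that, on this set,

$$
(1-3\alpha)^2\,t\kappa>2(1+\alpha).\tag{9}
$$

Partition the set into small pieces and shrink them. We obtain finitely many disjoint compact sets $R_a$ of total measure at least $w_\theta(t)-\delta$, points $c^a\in R_a$, and $r>0$ with the following properties. The $3r$-neighborhoods $O_a$ of the $R_a$ are disjoint, and $y_\sigma\le(1+\alpha)c^a_\sigma$ for all $y\in O_a$ and all $\sigma$.

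Let $u^a$ attain $\kappa(c^a)$, and define

$$
\psi_a(x)=\frac1{\kappa(c^a)}\sum_\sigma\frac{u^a_\sigma x_\sigma}{c^a_\sigma}.
$$

Then $\psi_a(u^a)=1$. Under $P_y$ with $y\in O_a$, the statistic $\psi_a(\rho_n)$ is an average of bounded i.i.d. variables with mean $\psi_a(y)$ and variance at most $(1+\alpha)/\kappa(c^a)$.

Put $\lambda'=(1-\alpha)\lambda$. To construct $G^h_\theta$, move each point of $O_a\cap\operatorname{supp}\bar F_\theta$ along $\pm u^a$, by at most $\lambda'$, until $\psi_a\in\lambda'(2\mathbb Z+h)$. Leave the other points fixed. Then convolve with a continuous probability density of radius $\lambda^2$. For small $\lambda$, all mass stays in the simplex and moves at most $\lambda$.

Let $\mathcal T=\bigcup_a\mathcal T_a$, where

$$
\mathcal T_a=\big\{\operatorname{dist}(\rho_n,R_a)\le r,\ \ \operatorname{dist}\big(\psi_a(\rho_n),\lambda'(2\mathbb Z+i)\big)\le\alpha\lambda\big\}.
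$$

Since $n\lambda^2\to\infty$, Chebyshev's inequality gives $P_{G^i_\theta}(\mathcal T)\ge w_\theta(t)-\delta-o(1)$.

Now take $y\in\operatorname{supp}G^j_\theta$. If $\operatorname{dist}(y,R_a)>2r$, then $P_y(\mathcal T_a)\le2Le^{-2nr^2}=o(\varepsilon)$, because $n/\ell\to\infty$. Otherwise, the mass near $y$ originated in $O_a$, so $\psi_a(y)$ is within $O(\lambda^2)$ of $\lambda'(2\mathbb Z+j)$. The event $\mathcal T_a$ then requires $|\psi_a(\rho_n)-\psi_a(y)|\ge(1-3\alpha)\lambda$. By Bernstein's inequality and (9),

$$
P_y(\mathcal T_a)\le2\exp\left(-(1+o(1))\frac{(1-3\alpha)^2\,t\kappa(c^a)}{2(1+\alpha)}\,\ell\right)=o(\varepsilon).
$$

These bounds are uniform in $y$. By (1), for both $i$,
$$J_n(G^i_\theta,G^j_\theta;C/\varepsilon)\le1-w_\theta(t)+\delta+o(1).$$

Carry out this construction in every state and use (4). The other terms in Lemma 1 vanish by (2). Hence $\liminf\Pr^i(\Pi^{i,\theta}_n\mid\theta)\ge w_\theta(t)-\delta$. A diagonal choice with $\delta\to0$, together with the upper bound, completes the proof. ∎

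### A.8 *Proof of Corollary 2*

Take $b=n$. We have
$$(\phi^1_{A,n}-\phi^2_{A,n})^+\le\eta+\phi^1_{A,n}\mathbf 1\{\phi^2_{A,n}<1-\eta\}.$$
By iterated expectations, the last term has $\mathbb E^1$-expectation $\pi^1_A\Pr^1(\phi^2_{A,n}<1-\eta\mid A)$. Therefore

$$
(1-2\eta)\,\pi^1_A\Pr\nolimits^1(\Pi^{1,A}_n\mid A)\le U_n\le\eta+\pi^1_A\Pr\nolimits^1(E^A_n\mid A).
$$

Apply Theorem 2 with $\eta$ sufficiently small, and compare $U_n$ with the payoff $\pi^1_A-\pi^2_A$ from immediate trade. ∎
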